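# How hard can Hamiltonian property testing be without time reversal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With time reversal, one can test whether a bounded $d$-dimensional Hamiltonian lies in a given linear subspace, to precision $\varepsilon$ in normalized Frobenius norm, using evolution time $O(1/\varepsilon)$. Without time reversal, the best lower bound has been $\Omega(\min\{1/\varepsilon^2,\sqrt d/\varepsilon\})$, which is tight for certification. We show that other linear properties are much harder. There is a subspace that requires forward time $\Omega(d/(\varepsilon\sqrt{\log d}))$ for all $\varepsilon\lesssim 1/(d\sqrt{\log d})$, and no subspace requires more than $O(d/\varepsilon)$. Up to further logarithms, the same holds for testing that a given list of Pauli terms is absent. For every subspace dimension, we also determine the worst-case forward time up to one logarithmic factor. The hard subspaces are obtained probabilistically. The lower bound uses a Fourier transform over matrices, under which forward evolution moves only in positive semidefinite directions.

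## 1 Introduction

Many structural questions about a quantum device are linear. Being $k$-local, respecting an interaction graph, and commuting with a known symmetry each place the Hamiltonian in a known subspace. Hamiltonian property testing [4] asks how much time evolution it takes to decide such questions. When the dynamics can be run backwards, amplitude amplification gives Heisenberg scaling $O(1/\varepsilon)$ in every dimension [5].

Allen, Caro, Chen, Gur and Lowe [1], and independently Escudero Gutiérrez, Lee and Zur [2], showed that forward evolution is weaker. For certification and locality testing, it requires time
$$\Omega\big(\min\{1/\varepsilon^2,\ \sqrt d/\varepsilon\}\big).\tag{1}$$
Kale and Kallaugher [3] carried the hard instance of [2] over to several other properties. To our knowledge, (1) is the strongest lower bound known for any linear property in normalized Frobenius norm.

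These proofs compare the zero Hamiltonian with a random one. No such comparison can improve on (1), because [1] also certifies any fixed Hamiltonian in time $O(\sqrt d/\varepsilon)$. This leaves a question: *does the standard quantum limit always end at precision $1/\sqrt d$?*

We show that, up to a logarithm, it can persist until precision $1/d$, and no further. The extra difficulty comes from the part of the Hamiltonian that has the property. The tester does not know this part and cannot cheaply undo it.

### 1.1 Main results

**Linear properties.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. The letters $c$ and $C$ denote positive universal constants whose values may change.

**Problem 1.1 (Linear property testing).** Let $\mathcal P$ be a known real subspace of the traceless Hermitian $d\times d$ matrices, of dimension $m$ and codimension $w=d^2-1-m\ge1$. The input is time evolution under a traceless $H$ with $\|H\|\le1$. A tester must

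- accept with probability at least $0.99$ if $H\in\mathcal P$;
- accept with probability at most $0.01$ if $\|H-H'\|_2/\sqrt d\ge\varepsilon$ for all $H'\in\mathcal P$.

Our main result nearly squares the dimension factor in (1).

**Theorem 1.2.** For every $d\ge4$ there is a subspace $\mathcal P$ such that, for all $\varepsilon\le c/(d\sqrt{\log d})$, every tester without time reversal has total evolution time
$$T_\to=\Omega\Big(\frac{d}{\varepsilon\sqrt{\log d}}\Big).$$

**Pauli support.** The framework of [4] describes a property by a set of allowed Pauli terms. Properties of this kind can be almost as hard.

**Theorem 1.3.** For every sufficiently large power of two $d$, there is a subspace $\mathcal P$ spanned by Pauli strings such that, for all $\varepsilon\le c/(d\log^{7/2}d)$, every tester without time reversal has
$$T_\to=\Omega\Big(\frac{d}{\varepsilon\log^{7/2}d}\Big).$$

**All dimensions and precisions.** These bounds cannot be improved by more than logarithms. In fact, we determine the worst case for each value of $m$.

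**Theorem 1.4.** Let $d\ge2$, $0\le m\le d^2-2$ and $0<\varepsilon\le1/2$. Put
$$K=\min\{1/\varepsilon,\ \sqrt{d+m},\ \sqrt w\}.$$

1. Every $m$-dimensional $\mathcal P$ can be tested in time $O(K/\varepsilon)$ without time reversal, and in time $O(1/\varepsilon)$ with it.
2. Some $m$-dimensional $\mathcal P$ requires time $\Omega(K/(\varepsilon\log 2K))$ without time reversal.

Since $K\le d$, forward time $O(d/\varepsilon)$ always suffices. For $k$-locality with constant $k$, we have $m=O(\log^k d)$. Part 1 therefore also shows that the locality bound of [1] is tight at high precision.

### 1.2 Proof overview

#### 1.2.1 Distinguishing task

Split the system into two halves of dimension $n$, and fix a subspace $\mathcal W$ of $n\times n$ matrices. The property says that the off-diagonal block of $H$ is orthogonal to $\mathcal W$. The null hypothesis is a random Hamiltonian $N$ with this property. The alternative adds a small Gaussian $G\in\mathcal W$ to the off-diagonal block.

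We take $\mathcal W$ to have dimension $\Omega(n^2)$ and to contain no matrix of approximately low rank. Informally, a low-rank probe then cannot tell $G$ from the off-diagonal part of $N$, while a high-rank probe is scrambled by the diagonal blocks of $N$.

#### 1.2.2 Lower bound method

**Matrix Fourier transform.** In [1], the Fourier variable of a random energy is the time spent at that energy, and this time is nonnegative. We transform in the whole matrix $N$. The Fourier variable is a matrix $\Lambda$, and forward evolution adds positive semidefinite matrices to it. Since $N$ has no component in $\mathcal W$, that component of $\Lambda$ is missing.

**Decoding the missing component.** Positivity and the rank condition determine the missing component approximately, and we estimate it by weighted least squares. If the estimate were exact, $G$ would only multiply the transformed state by a phase depending on $\Lambda$. The algorithm cannot see such a phase. We therefore track the overlap of the null and alternative states after compensating for it.

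**Bounding the remainder.** The change in this overlap is governed by an operator $\Omega$. The key identity is $\nabla M=\Omega\Omega^\dagger$, where $M(\Lambda)$ is a bounded matrix. Whenever $\Omega$ acts, forward evolution increases $M$, so the total effect of $\Omega$ is limited. Resolvents of $M$ make this precise, and removing them costs one logarithm.

### 1.3 Discussion

**Earlier work and borrowed ideas.** Tang and Wright [6] proved the need for inverses in amplitude estimation. The use of one-sided Fourier support in continuous time is from [1]. Our overlap is an adversary progress measure in the sense of Ambainis [9], and [2] uses an adversary argument for forward evolution. Lemma 2.8 is a positive commutator estimate in the style of Kato [10], with a resolvent potential like that of [11]. The decoder resembles a step of reweighted least squares for low-rank recovery [12]. Our algorithms use Zeno confinement [13], which has been applied to related tasks in [5, 7]. The $O(1/\varepsilon^2)$ and $O(1/\varepsilon)$ testers adapt those of Kallaugher and Liang [5].

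**What remains open.** At high precision, a factor $\sqrt{\log d}$ separates Theorem 1.2 from the upper bound. Our hard subspaces are not explicit, and our upper bounds count evolution time but not gates. It would be interesting to find an explicit linear property that is harder than (1).

## 2 Lower bounds without time reversal

**Computational model.** We use the model of [1]. An algorithm has an arbitrary finite ancilla. It alternates fixed unitaries with queries $e^{-iHt_j}\otimes I$, and ends with a measurement. Its cost is $T=\sum_j|t_j|$. Without time reversal, all $t_j\ge0$. We index its states by the evolution time $t\in[0,T]$ used so far.

We will use one standard tool repeatedly. Let $J$ be a known isometry into the system and ancilla, and let $R=2JJ^\dagger-I$. Trotterization simulates $\frac12(H\otimes I+R(H\otimes I)R)$, which preserves the range of $J$. So for $\|H\|\le 1$, evolution under the *compression* $J^\dagger(H\otimes I)J$ can be simulated to any accuracy at no extra evolution time.

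### 2.1 Reductions from a hard distinguishing task

Let $n\ge2$, and give $\mathbb C^{n\times n}$ the inner product $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. Fix a complex subspace $\mathcal W$ with orthonormal basis $E_1,\dots,E_D$. Suppose that
$$\|X\|_1^2\ge r\|X\|_2^2\qquad\text{for all }X\in\mathcal W.\tag{2}$$
Let $\mathcal V$ be the real space of Hermitian $2n\times2n$ matrices whose upper right block lies in $\mathcal W^\perp$. Put
$$\iota(G)=\begin{pmatrix}0&G\\G^\dagger&0\end{pmatrix}.$$
We use the unitary Fourier transform on $L^2(\mathcal V)$ with kernel $e^{i\operatorname{tr}\Lambda N}$. The next lemma is proved in Appendix A.

**Lemma 2.1 (Prior).** There are a universal constant $C_0$ and a Schwartz function $f$ on $\mathcal V$ of unit $L^2$ norm such that $\hat f$ is supported in $\{\|\Lambda\|\le C_0n\}$, and $N\sim|f|^2$ satisfies $\|N\|\le1/4$ with probability at least $0.99$.

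**Problem 2.2 (Hidden block task).** Draw $N\sim|f|^2$. Independently draw $G=\sum_\alpha g_\alpha E_\alpha$, where the $g_\alpha$ are independent circular complex Gaussians with $\mathbb E|g_\alpha|^2=\sigma^2$. Distinguish evolution under $N$ from evolution under $N+\iota(G)$.

**Theorem 2.3.** Suppose that (2) holds. If an algorithm without time reversal has acceptance probabilities differing by at least $1/2$ in the two cases of Problem 2.2, then
$$T+n^2\ge\frac c\sigma\sqrt{\frac r{\log n}}.$$

We prove this in Section 2.2. To apply it in dimension $d\ge2n$, write $d=2nk+j$ with $0\le j<2n$. Let $\mathcal E(H)$ be the traceless part of $(H\otimes I_k)\oplus \langle1|H|1\rangle I_j$.

**Lemma 2.4 (Reduction).** Suppose that $\mathcal E(\mathcal V)\subseteq\mathcal P\subseteq\mathcal E(\iota(\mathcal W))^\perp$ and $\varepsilon\le1/(600\sqrt n)$. Then every tester for $\mathcal P$ without time reversal satisfies
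$$T+n^2\ge\frac c\varepsilon\sqrt{\frac{Dr}{n\log n}}.\tag{3}$$
The choice $\mathcal P=\mathcal E(\mathcal V)$ is allowed. An allowed $\mathcal P$ of dimension $m$ exists whenever $4n^2\le m$ and $2D\le w$.

*Proof.* Up to a multiple of the identity, $\mathcal E(H)$ is a compression of $H\otimes I$. So we can run the tester on $\mathcal E(H)$, with simulation error at most $0.01$ when $\|H\|\le1$. Also $\|\mathcal E(H)\|\le2\|H\|$.

Set $\sigma^2=200n\varepsilon^2/D$. By Markov's inequality, $\|G\|\le\|G\|_2\le1/4$ except with probability $0.01$. The variable $\|G\|_2^2/\sigma^2$ is a sum of $D$ standard exponentials. The Chernoff bound therefore gives $\|G\|_2^2\ge2n\varepsilon^2$ except with probability $(e/100)^D<0.03$.

Since $2nk\ge d/2$, the normalized distance from $\mathcal E(N+\iota(G))$ to $\mathcal P$ is
$$\sqrt{2k/d}\,\|G\|_2\ge\|G\|_2/\sqrt{2n}.$$
Thus the tester accepts with probability at least $0.97$ under the null, and at most $0.07$ under the alternative. Theorem 2.3 gives (3).

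Finally, $\mathcal E(\mathcal V)$ and $\mathcal E(\iota(\mathcal W))$ are orthogonal, and their real dimensions are at most $4n^2$ and exactly $2D$. This gives the last two claims. ∎

The subspaces we need come from known results; see Appendix B.

**Lemma 2.5 (Subspaces of large effective rank).**

1. For every $n\ge2$, some $\mathcal W$ satisfies (2) with $D\ge cn^2$ and $r\ge cn$.
2. For every sufficiently large power of two $n$, some $\mathcal W$ spanned by Pauli strings satisfies (2) with $D\ge n^2/2$ and $r\ge cn/\log^6n$.

*Proof of Theorems 1.2 and 1.3.* Take $n=\lfloor d/2\rfloor$ and $\mathcal P=\mathcal E(\mathcal V)$. For the two subspaces in Lemma 2.5, the right side of (3) is at least $cn/(\varepsilon\sqrt{\log n})$ and $cn/(\varepsilon\log^{7/2}n)$, respectively. In the stated ranges of $\varepsilon$, it exceeds $2n^2$, and the bounds follow.

In the second case, $\iota(\mathcal W)$ is the real span of $\sigma_x\otimes S$ and $\sigma_y\otimes S$ over the Pauli strings $S\in\mathcal W$. So $\mathcal P$ is spanned by the remaining nonidentity strings. ∎

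*Proof of Theorem 1.4, part 2.* First suppose that $K$ is bounded by a constant. Let $Z$ be a traceless diagonal matrix with entries $\pm1$ and at most one zero, and choose $\mathcal P\perp Z$. A tester must distinguish $0$ from $2\varepsilon Z$. The two final states differ by at most $2\varepsilon T$, so $T=\Omega(1/\varepsilon)$.

Now let $K$ be large and $m\le d$. Choose $\mathcal P$ to consist of matrices with zero diagonal. Allen et al. [1, Section 2.1 and Appendix C.1] construct a random traceless diagonal Hamiltonian of norm at most $1$ with two properties. It is $\varepsilon$-far from zero with probability at least $4/5$, and distinguishing it from zero with success probability $3/5$ takes the time in (1). A tester for $\mathcal P$ does this, so $T=\Omega(K/\varepsilon)$.

Finally, let $K$ be large and $m>d$. Take $n=\lfloor cK/\sqrt{\log K}\rfloor$ with $c$ small, and use Lemma 2.5(1). Then $4n^2\le m$ and $2D\le2n^2\le w$. Since $\varepsilon\le1/K$, Lemma 2.4 applies and the right side of (3) exceeds $2n^2$. Hence $T=\Omega(n/(\varepsilon\sqrt{\log n}))=\Omega(K/(\varepsilon\log K))$. ∎

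### 2.2 Proof of the lower bound for the distinguishing task

Fix an algorithm without time reversal, and set
$$s=\max\{C_0n,\ T/n\},\qquad\tau=7ns,\qquad\mu=\tau/r.$$
Let $\psi_t(H)$ be its state at time $t$. Let $\Psi_G=\Psi_G(t,\Lambda)$ be the Fourier transform in $N$ of
$$e^{-2is\operatorname{tr}N}f(N)\,\psi_t(N+\iota(G)).$$
Inner products and norms of such functions include integration over $\Lambda$. By Plancherel's theorem, measuring $\Psi_G$ gives the acceptance probability averaged over $N$.

Each derivative of $\psi_t(H)$ in $H$ is uniformly bounded. So $\Psi_G$ and its derivatives in $G$ are Schwartz functions of $\Lambda$, uniformly in $G$. This justifies the integrations by parts below.

Let $(V_\nu)$ be an orthonormal basis of $\mathcal V$, acting on the query register. During a query,
$$\partial_t\Psi_G=\mathcal L_G\Psi_G,\qquad\mathcal L_G=-\sum_\nu V_\nu\partial_\nu-i\,\iota(G).$$
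Let $F(\Lambda)$ be a scalar, or a matrix acting on an auxiliary index space $\mathbb C^D$. Define $\nabla F=\sum_\nu\partial_\nu F\otimes V_\nu$. If $F$ is Hermitian and $\partial_t\Xi=\mathcal L_G\Xi+S$, integration by parts gives
$$\frac d{dt}\langle\Xi,F\Xi\rangle=\langle\Xi,(\nabla F)\Xi\rangle+2\operatorname{Re}\langle F\Xi,S\rangle.\tag{4}$$
The algorithm's own unitaries commute with $F$ and with differentiation in $G$. They therefore leave all the potentials below unchanged.

**Lemma 2.6 (Support).** For every $\Lambda$ in the support of $\Psi_G(t,\cdot)$, we have $\operatorname{tr}\Lambda\le6ns+t\le\tau$, and there is $\xi\in\mathcal W$ with $\Lambda+\iota(\xi)\succeq sI$. At $t=0$ we may take $\xi=0$.

*Proof.* The initial support lies in $\mathcal B=\{\Lambda\in\mathcal V:sI\preceq\Lambda\preceq3sI\}$. Fix $Z\in\mathcal V$, and let $b=\max_{\Lambda\in\mathcal B}\operatorname{tr}\Lambda Z$. Take a smooth nondecreasing function $h$, bounded with bounded derivative, that vanishes exactly on $(-\infty,0]$. For $F_t=h(\operatorname{tr}\Lambda Z-b-t\lambda_{\max}(Z))$, equation (4) gives
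$$\frac d{dt}\langle\Psi_G,F_t\Psi_G\rangle=\langle\Psi_G,\,h'\cdot(Z-\lambda_{\max}(Z))\Psi_G\rangle\le0.$$
This nonnegative quantity starts at zero, so it stays zero. Thus $\operatorname{tr}\Lambda Z\le b+t\lambda_{\max}(Z)$ on the support, for every $Z$.

By convex separation, the support lies in the sum of $\mathcal B$ and the orthogonal projection onto $\mathcal V$ of $\{\Delta\succeq0:\operatorname{tr}\Delta=t\}$. That projection subtracts an element of $\iota(\mathcal W)$ and preserves the trace. ∎

**The decoder.** Write
$$\Lambda=\begin{pmatrix}P&X\\X^\dagger&Q\end{pmatrix},$$
and let $\pi_1,\pi_2:\mathbb C^{2n}\to\mathbb C^n$ select the two halves. For $P\succ0$, the spaces $\mathcal W^\perp$ and $P^{-1}\mathcal W$ are complementary. Hence there are unique matrices $Y$, $B$ and $L_\alpha$, smooth in $\Lambda$, such that
$$PY=X+B,\quad Y\in\mathcal W^\perp,\quad B\in\mathcal W,$$
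$$L_\alpha-E_\alpha\in\mathcal W^\perp,\quad PL_\alpha\in\mathcal W.$$
The matrix $B$ is our estimate of $\xi$. Define
$$b_\alpha=\langle E_\alpha,B\rangle,\qquad\phi=\langle Y,PY\rangle,\qquad M_{\alpha\beta}=\langle L_\beta,PL_\alpha\rangle,$$
$$\mathsf y=\pi_2-Y^\dagger\pi_1,\qquad\Omega=\sum_\alpha|\alpha\rangle\otimes\pi_1^\dagger L_\alpha.$$

Primes denote the same constructions with the two halves exchanged. That is, we replace $(P,X,\mathcal W,E_\alpha,g_\alpha,\pi_1,\pi_2)$ by $(Q,X^\dagger,\mathcal W^\dagger,E_\alpha^\dagger,\bar g_\alpha,\pi_2,\pi_1)$. Every statement below also holds after this exchange. Finally, put
$$e_\alpha=\bar b_\alpha-b'_\alpha,\qquad\widetilde M=M+M'^{\mathsf T}.$$
The vector $e$ measures the disagreement between the two decoders: $\|e\|=\|B-B'^\dagger\|_2$.

**Lemma 2.7 (Decoder).** We have
$$\nabla\phi=\pi_2^\dagger\pi_2-\mathsf y^\dagger\mathsf y,\qquad\nabla b_\alpha=\pi_2^\dagger E_\alpha^\dagger\pi_1-\mathsf y^\dagger L_\alpha^\dagger\pi_1,\qquad\nabla M=\Omega\Omega^\dagger.\tag{5}$$
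On the supports in Lemma 2.6,
$$0\le\phi\le\operatorname{tr}Q,\qquad0\preceq M\preceq\widetilde M\preceq\mu I,\qquad\|\Omega\|^2\le n^2\mu/s,\qquad\|e\|^2\le\mu\tau.\tag{6}$$
At $t=0$, we also have $\|b\|^2,\|b'\|^2\le\mu\tau/4$.

*Proof.* For $x=(x_1,x_2)\in\mathbb C^{2n}$, the quadratic form $x^\dagger(\nabla F)x$ is the derivative $\delta F$ along the projection of $xx^\dagger$ onto $\mathcal V$. These forms determine $\nabla F$. In this direction, $\delta P=x_1x_1^\dagger$, and $\delta X$ is the projection of $x_1x_2^\dagger$ onto $\mathcal W^\perp$. Write $y=\mathsf yx=x_2-Y^\dagger x_1$.

The matrix $Y$ maximizes $2\operatorname{Re}\langle Y,X\rangle-\langle Y,PY\rangle$ over $\mathcal W^\perp$, and the maximum is $\phi$. Therefore
$$\delta\phi=2\operatorname{Re}(x_2^\dagger Y^\dagger x_1)-\|Y^\dagger x_1\|^2=\|x_2\|^2-\|y\|^2.$$
Next, differentiate $PY=X+B$ and pair with $L_\alpha$. Since $\langle PL_\alpha,\delta Y\rangle=0$,
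$$\langle L_\alpha,x_1x_1^\dagger Y\rangle=\langle L_\alpha-E_\alpha,x_1x_2^\dagger\rangle+\delta b_\alpha.$$
This gives $\delta b_\alpha=x_2^\dagger E_\alpha^\dagger x_1-y^\dagger L_\alpha^\dagger x_1$. Lastly, $\delta L_\alpha\in\mathcal W^\perp$ and $PL_\beta\in\mathcal W$. So only $\delta P$ contributes to $\delta M$, and $\delta M_{\alpha\beta}=x_1^\dagger L_\alpha L_\beta^\dagger x_1$. This proves (5).

For $U\in\mathcal W$, condition (2) and Hölder's inequality give
$$r\|U\|_2^2\le\|U\|_1^2\le\operatorname{tr}P\cdot\langle U,P^{-1}U\rangle.\tag{7}$$
For $z\in\mathbb C^D$, let $U=P\sum_\alpha\bar z_\alpha L_\alpha\in\mathcal W$. Then
$$z^\dagger Mz=\langle U,P^{-1}U\rangle=\Big\langle U,\sum_\alpha\bar z_\alpha E_\alpha\Big\rangle\le\|U\|_2\|z\|.$$
Together with (7), this gives $0\preceq M\preceq(\operatorname{tr}P/r)I$. The primed version then gives $\widetilde M\preceq\mu I$. Also $\|\Omega\|^2\le\sum_\alpha\|L_\alpha\|_2^2\le\operatorname{tr}M/s\le n^2\mu/s$.

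Take $\xi$ from Lemma 2.6. The two terms of $X+\xi=PY+(\xi-B)$ are orthogonal for the form $\langle\cdot,P^{-1}\cdot\rangle$. By positivity of the Schur complement,
$$\phi+\langle\xi-B,P^{-1}(\xi-B)\rangle=\langle X+\xi,P^{-1}(X+\xi)\rangle\le\operatorname{tr}Q.$$
This bounds $\phi$. By (7), it also gives $\|\xi-B\|_2^2\le\operatorname{tr}P\operatorname{tr}Q/r\le\mu\tau/4$. The same bound holds for $\|\xi^\dagger-B'\|_2^2$. The claims about $e$, $b$ and $b'$ follow. ∎

Applying (4) to $\phi$ gives, for every $G$,
$$\int_0^T\|\mathsf y\Psi_G\|^2dt\le T+6ns\le\tau.\tag{8}$$
We now consider the part of the derivative in $G$ that the decoder does not predict:
$$a=\sum_\alpha|\alpha\rangle\otimes\Big(i\frac\partial{\partial g_\alpha}-\bar b_\alpha\Big)\Psi_G.$$
Here $\partial/\partial g_\alpha$ is the Wirtinger derivative. We abbreviate $e\otimes\Psi_G$ to $e\Psi_G$.

**Lemma 2.8 (Resolvent bounds).** Fix $G$, and let $(A,\Xi)$ be either $(M,a)$ or $(\widetilde M,e\Psi_G)$. Then $\|\Xi\|^2\le6\mu\tau$ at all times. For every real $u$ with $|u|\ge2\mu$,
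$$\int_0^T\|\Omega^\dagger(A+u)^{-1}\Xi\|^2dt\le20\tau.$$

*Proof.* Consider the first pair. Differentiating the evolution equation and using (5) gives
$$\partial_ta_\alpha=\mathcal L_Ga_\alpha+(\pi_1^\dagger E_\alpha\pi_2-\nabla\bar b_\alpha)\Psi_G,\qquad\text{that is,}\qquad\partial_ta=\mathcal L_Ga+\Omega\,\mathsf y\Psi_G.$$
For $F=(M+u)^{-1}$ we have $\nabla F=-F\Omega\Omega^\dagger F$. So (4) becomes
$$\frac d{dt}\langle a,Fa\rangle=-\|\Omega^\dagger Fa\|^2+2\operatorname{Re}\langle\Omega^\dagger Fa,\mathsf y\Psi_G\rangle.\tag{9}$$
Initially $\Psi_G$ does not depend on $G$, so $\|a\|^2\le\mu\tau/4$.

First take $u=2\mu$. The right side of (9) is at most $\|\mathsf y\Psi_G\|^2$, so (8) gives $\langle a,Fa\rangle\le2\tau$. Since $F\succeq I/(3\mu)$, we get $\|a\|^2\le6\mu\tau$.

For general $u$, we have $\|F\|\le1/\mu$. The right side of (9) is at most $-\frac12\|\Omega^\dagger Fa\|^2+2\|\mathsf y\Psi_G\|^2$. Integrating gives
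$$\int_0^T\|\Omega^\dagger Fa\|^2dt\le2(\tau/4+6\tau+2\tau)\le20\tau.$$

For the second pair, the norm bound follows from (6). Put $z=(\widetilde M+u)^{-1}e$ and $\kappa=e^\dagger z$. The function $\kappa$ is real, and $|\kappa|\le\tau$ on the support. In the notation of the previous proof, with $y'=\mathsf y'x$,
$$\delta e_\alpha=y'^\dagger L_\alpha'^\dagger x_2-x_1^\dagger L_\alpha y.$$
Let $p=\sum_\alpha z_\alpha L_\alpha^\dagger x_1=\Omega^\dagger(z\otimes x)$ and $q=\sum_\alpha\bar z_\alpha L_\alpha'^\dagger x_2$. Then
$$\begin{aligned}\delta\kappa&=2\operatorname{Re}z^\dagger\delta e-z^\dagger(\delta\widetilde M)z\\&=2\operatorname{Re}(y'^\dagger q-p^\dagger y)-\|p\|^2-\|q\|^2\\&\le-\tfrac12\|p\|^2+2\|y\|^2+\|y'\|^2.\end{aligned}$$
Since $\kappa$ is a scalar, this is an operator inequality for $\nabla\kappa$ on the query register, and it remains valid with an ancilla. Apply (4) to $\langle\Psi_G,\kappa\Psi_G\rangle$, and use (8) and its primed version. The required integral is at most $2(2\tau+3\tau)$. ∎

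**Lemma 2.9 (Removing the resolvent).** For every $G$,
$$\int_0^T\|\Omega^\dagger(a+e\Psi_G)\|^2dt\le C\mu^2\tau\log^2n.$$

*Proof.* Take either pair $(A,\Xi)$ from Lemma 2.8. In this proof, norms include the $L^2$ integral over time. For $v\in[-1,1]$, define
$$h(v)=v\,\Omega^\dagger\Big(I+\frac{vA}{2\mu}\Big)^{-1}\Xi=\sum_{j\ge0}v^{j+1}h_j,\qquad h_j=\Omega^\dagger\Big(\frac{-A}{2\mu}\Big)^j\Xi.$$
Lemma 2.8 with $u=2\mu/v$ gives $\|h(v)\|\le2\mu\sqrt{20\tau}$. From (6) and $T\le ns$, we get $\|h_j\|\le2^{-j}n^{3/2}\mu\sqrt{6\tau}$.

Truncating the series therefore gives a polynomial of degree $\ell=O(\log n)$ whose norm is at most $C\mu\sqrt\tau$ on $[-1,1]$. Bernstein's inequality states that $|p'(0)|\le\ell\max_{[-1,1]}|p|$ for real polynomials $p$ of degree at most $\ell$. Apply it to the real part of the inner product of our polynomial with any unit vector. This gives $\|\Omega^\dagger\Xi\|=\|h_0\|\le C\ell\mu\sqrt\tau$. Add the bounds for the two pairs. ∎

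*Proof of Theorem 2.3.* Put $\zeta=\sigma^2\mu\tau=\sigma^2\tau^2/r$. Since $\tau=O(T+n^2)$, it suffices to show that the algorithm fails when $\zeta\log n$ is below a small constant. In particular, assume $\zeta\le1$. Define
$$\gamma=\sum_\alpha(\bar g_\alpha b_\alpha+g_\alpha b'_\alpha),\qquad\Theta(t)=\mathbb E_G\langle\Psi_0,e^{i\gamma}\Psi_G\rangle.$$
The function $\gamma$ uses both decoders, so it need not be real. Its imaginary part is $-\operatorname{Im}\sum_\alpha g_\alpha e_\alpha$. At each point of the support, this is a centered Gaussian of variance at most $\zeta/2$. Hence, pointwise,
$$\mathbb E|e^{i\gamma}|^2\le\exp(\zeta),\qquad\mathbb E|e^{i\gamma}-e^{i\operatorname{Re}\gamma}|^2\le\exp(\zeta)-1\le2\zeta.\tag{10}$$

At time zero, $\Psi_G=\Psi_0$ and $\mathbb Ee^{i\gamma}=\exp(-\sigma^2\sum_\alpha b_\alpha b'_\alpha)$. So Lemma 2.7 gives $|\Theta(0)-1|\le\zeta$.

During a query, integration by parts in $\Lambda$ gives
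$$\dot\Theta=-i\,\mathbb E\langle\Psi_0,e^{i\gamma}(\iota(G)-\nabla\gamma)\Psi_G\rangle.$$
By (5) and its primed version,
$$\iota(G)-\nabla\gamma=\sum_\alpha\bar g_\alpha\,\mathsf y^\dagger L_\alpha^\dagger\pi_1+\sum_\alpha g_\alpha\,\mathsf y'^\dagger L_\alpha'^\dagger\pi_2.$$
Exchanging the two halves fixes $\gamma$ and swaps these sums, so we treat only the first. We use the Gaussian identity $\mathbb E[\bar g_\alpha F]=\sigma^2\mathbb E[\partial F/\partial g_\alpha]$, together with
$$i\frac\partial{\partial g_\alpha}\big(e^{i\gamma}\Psi_G\big)=e^{i\gamma}(a_\alpha+e_\alpha\Psi_G).$$
The first sum then contributes
$$-\sigma^2\,\mathbb E\big\langle\mathsf y\Psi_0,\ e^{i\gamma}\,\Omega^\dagger(a+e\Psi_G)\big\rangle$$
to $\dot\Theta$. Apply Cauchy–Schwarz over $t$, $\Lambda$ and $G$, grouping $e^{i\gamma}$ with $\mathsf y\Psi_0$, which does not depend on $G$. By (8), (10) and Lemma 2.9,
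$$|\Theta(T)-\Theta(0)|\le C\sigma^2\cdot\sqrt\tau\cdot\mu\sqrt\tau\log n=C\zeta\log n.$$

By (10), replacing $\gamma$ with $\operatorname{Re}\gamma$ changes $\Theta(T)$ by at most $\sqrt{2\zeta}$. So at the end of the algorithm,
$$\mathbb E\|\Psi_G-e^{-i\operatorname{Re}\gamma}\Psi_0\|^2\le C(\sqrt\zeta+\zeta\log n).$$
The scalar phase $e^{-i\operatorname{Re}\gamma}$ commutes with the final measurement. Thus $e^{-i\operatorname{Re}\gamma}\Psi_0$ is accepted with exactly the null probability. When $\zeta\log n$ is small enough, the two acceptance probabilities differ by less than $1/2$. ∎

## 3 Upper bounds with and without time reversal

We prove Theorem 1.4, part 1, using three compressions. Let $\mathcal P^\perp$ be the orthogonal complement of $\mathcal P$ among traceless Hermitian matrices. Let $H_\perp$ be the projection of $H$ onto it, and put $\eta=\|H_\perp\|_2/\sqrt d$. The task is to distinguish $\eta=0$ from $\eta\ge\varepsilon$.

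Write $|X\rangle\!\rangle=(X\otimes I)\sum_i|ii\rangle$ and $|\Phi\rangle=|I\rangle\!\rangle/\sqrt d$. We ignore Trotter errors, which can be made arbitrarily small.

**Bounds independent of the dimension.** Following [5], compress $H\otimes I$ to the complex span of $|\Phi\rangle$ and $\{|X\rangle\!\rangle:X\in\mathcal P^\perp\}$. The compression has norm at most $1$ and maps $|\Phi\rangle$ to $|H_\perp\rangle\!\rangle/\sqrt d$. Its spectral distribution in the state $|\Phi\rangle$ therefore has mean zero and variance $\eta^2$.

Let $\lambda,\lambda'$ be independent samples from this distribution. After unit time, the probability of leaving $|\Phi\rangle$ is
$$\mathbb E[1-\cos(\lambda-\lambda')]\ge\tfrac14\mathbb E(\lambda-\lambda')^2=\eta^2/2.$$
It is zero when $\eta=0$. Repetition gives a forward tester with time $O(1/\varepsilon^2)$. With time reversal, amplitude amplification [14] gives time $O(1/\varepsilon)$.

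The other two testers each engineer a rotation that leaves its initial state with probability $\sin^2\omega t$. If $|\omega|\ge\omega_0$ and $t$ is uniform in $[0,1/\omega_0]$, this probability averages at least $1/4$. So time $O(1/\omega_0)$ distinguishes this case from $\omega=0$.

**Time $O(\sqrt w/\varepsilon)$.** Let $F_1,\dots,F_w$ be an orthonormal basis of $\mathcal P^\perp$. The vectors
$$|\chi\rangle=\frac1{\sqrt w}\sum_\alpha|F_\alpha\rangle\!\rangle|\alpha\rangle,\qquad|\varphi_\alpha\rangle=|\Phi\rangle|\alpha\rangle$$
are orthonormal. Add a register with basis $|\star\rangle,|0\rangle,\dots,|w\rangle$, and define an isometry by
$$J|0\rangle=\frac{|\chi\rangle|\star\rangle+|\varphi_1\rangle|0\rangle}{\sqrt2},\qquad J|\alpha\rangle=\frac{|\varphi_\alpha\rangle|\star\rangle+|\chi\rangle|\alpha\rangle}{\sqrt2}.$$
Since $H$ is traceless,
$$J^\dagger(H\otimes I)J=\frac{\langle\chi|H\otimes I|\chi\rangle}2\,I+\sum_\alpha\frac{\operatorname{tr}HF_\alpha}{2\sqrt{dw}}\big(|\alpha\rangle\langle0|+|0\rangle\langle\alpha|\big).$$
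The first term gives a global phase. The second rotates $|0\rangle$ with $\omega=\eta/(2\sqrt w)$, as required.

**Time $O(\sqrt{d+m}/\varepsilon)$.** Draw independent complex Gaussian vectors $u,v$ with covariance $I/d$. Put $O=uv^\dagger+vu^\dagger$, and let $O_\perp$ be its projection onto $\mathcal P^\perp$.

For Hermitian $Z$ and fixed $u$, the variable $\operatorname{tr}OZ$ is a centered Gaussian with variance $2\|Zu\|^2/d$. Its unconditional second moment is therefore $2\|Z\|_2^2/d^2$, and its fourth moment is at most six times the square of this. By the Paley–Zygmund inequality, with probability at least $1/24$,
$$|\operatorname{tr}O_\perp H|=|\operatorname{tr}OH_\perp|\ge\eta/\sqrt d.$$
The second moment also gives $\mathbb E\|O-O_\perp\|_2^2=2(m+1)/d^2$, and hence
$$\mathbb E\|O_\perp\|_1\le2+\sqrt{2(m+1)/d}.$$
Put $\omega=\operatorname{tr}(O_\perp H)/\|O_\perp\|_1$. By Markov's inequality, $|\omega|\ge c\eta/\sqrt{d+m}$ with probability at least $1/48$. If $\eta=0$, then $\omega=0$ always.

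Since $O_\perp$ is traceless, $O_\perp=\frac12\|O_\perp\|_1(\rho_+-\rho_-)$ for density matrices $\rho_\pm$. Compress to purifications of $\rho_+$ and $\rho_-$ that carry orthogonal flags. The compression is a scalar plus $\omega\sigma_z$, which rotates $|+\rangle$ as required. Repeating with a constant number of independent choices of $O$ gives the tester.

Choosing the fastest of the three forward testers gives time $O(K/\varepsilon)$. ∎

## A Proof of Lemma 2.1

Let $Z$ be a standard Gaussian element of $\mathcal V$. Adding an independent standard Gaussian from the orthogonal complement gives a GUE matrix. Jensen's inequality and the standard GUE norm bound give $\mathbb E\|Z\|\le C\sqrt n$.

Let $f_0$ be the square root of the density of $\nu Z$. Then $|\hat f_0|^2$ is the density of $Z/(2\nu)$. By Markov's inequality, we can choose $\nu=c/\sqrt n$, and then $C_0$, so that
$$\Pr[\|\nu Z\|>1/4]\le10^{-3},\qquad\Pr[\|Z/(2\nu)\|>C_0n/2]\le10^{-6}.$$
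Multiply $\hat f_0$ by a smooth cutoff with values in $[0,1]$ that equals one on $\{\|\Lambda\|\le C_0n/2\}$ and is supported in $\{\|\Lambda\|\le C_0n\}$. Normalize, and call the result $\hat f$.

Then $f$ is a Schwartz function and $\|f-f_0\|_{L^2}\le2\cdot10^{-3}$. The probability of any event changes by at most $4\cdot10^{-3}$, which proves the lemma. ∎

## B Proof of Lemma 2.5

Part 1 is a case of Dvoretzky's theorem for the trace norm [15]. We recall the argument. For bounded $n$, take $\mathcal W=\mathbb CI$.

For large $n$, let $X$ be uniform on the Frobenius unit sphere of $\mathbb C^{n\times n}$. We have $\mathbb E\|X\|\le C/\sqrt n$ and $\|X\|_1\ge1/\|X\|$. So $\mathbb E\|X\|_1\ge4c_1\sqrt n$ for a constant $c_1\in(0,1)$. The trace norm is $\sqrt n$-Lipschitz, so Lévy's lemma gives
$$\Pr[\|X\|_1<2c_1\sqrt n]\le2\exp(-cn^2).$$
The unit sphere of a $D$-dimensional complex subspace has a $c_1$-net of size at most $(3/c_1)^{2D}$. Rotate the subspace by a Haar-random unitary on $\mathbb C^{n\times n}$. If $D$ is a small enough constant times $n^2$, then with positive probability every net point has trace norm at least $2c_1\sqrt n$. The Lipschitz bound then gives (2) with $r=c_1^2n$.

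For part 2, we use Liu's theorem [8, Theorem 2.1]. It states that, with high probability, $Crn\log^6n$ independent uniformly random Pauli measurements have the restricted isometry property on
$$\{X\in\mathbb C^{n\times n}:\|X\|_1\le\sqrt r\,\|X\|_2\}.$$
That is, after rescaling, they preserve $\|X\|_2$ on this set up to a factor $1\pm\frac12$. In particular, no nonzero matrix in the set is orthogonal to all the sampled strings.

Choose $r=\lfloor cn/\log^6n\rfloor$ so that at most $n^2/2$ strings are sampled. The span $\mathcal W$ of the remaining strings has dimension at least $n^2/2$ and satisfies (2). ∎
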